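# A short proof of the global optimality conditions for mixed integer nonlinear programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quan and Li gave two global optimality conditions for minimizing a smooth function over a box in which some variables are restricted to integers. One is necessary when a diagonal matrix bounds the Hessian from above on the whole box. The other is sufficient when a diagonal matrix bounds it from below. We prove both theorems at full strength from Taylor's formula. The conditions are rewritten as a single inequality over step lengths. Necessity then follows from one truncated coordinate step, and sufficiency from one summation. This removes the six-case analysis of the original proof.

**Keywords:** Global optimality conditions; Mixed integer nonlinear programming; Box constraints; Step lengths

(2010 MSC 90C46, 90C26, 90C11)

## 1 Introduction

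The subject of this note is the problem

$$(\mathrm{MINP})\quad\begin{cases}\min f(x),\\ \text{s.t. } x_i\in[u_i,v_i],\ i\in M,\\ \phantom{\text{s.t. }}x_j\in\{u_j,u_j+1,\dots,v_j\},\ j\in N.\end{cases}$$

Here $M$ and $N$ partition $\{1,\dots,n\}$, and either may be empty. The bounds satisfy $u_k<v_k$ and are integers for $k\in N$. Write $S$ for the feasible set and $\bar S=\prod_k[u_k,v_k]$ for its convex hull. The theorems refer to the Hessian throughout $\bar S$, so $f:\mathbf R^n\to\mathbf R$ is taken to be twice differentiable at every point of $\bar S$. Continuity of the Hessian is not needed.

Several authors have given tests for global optimality in problems of this type. Beck and Teboulle [1] treated quadratic objectives in binary variables. Jeyakumar, Rubinov and Wu [2] found sufficient conditions for quadratic objectives on a box. Huy, Jeyakumar and Lee [3] handled smooth objectives through underestimators built from weighted sums of squares. Jeyakumar, Srisatkunarajah and Huy [4] gave necessary conditions and sufficient conditions for smooth problems with continuous and two-valued variables. Li, Wu and Quan [5] studied mixed integer quadratic programs, and Quan *et al.* [6] gave sufficient conditions for nonlinear mixed integer problems with linear matrix inequalities.

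The two theorems proved here are Theorems 2.1 and 3.1 of Quan and Li [7]. Their proof compares $f$ with an auxiliary separable quadratic and reduces to one coordinate by two arguments by contradiction. It then solves a scalar inequality in six cases, each divided again by the sign of the curvature or of the displacement. Both theorems depend on this analysis, and we know of no simpler published proof.

We avoid solving that scalar inequality. Instead, we read the optimality condition as a statement about step lengths, formula (2) below, and test each length by a step that stops at the boundary. Each proof then asks only whether or not a coordinate is at a bound.

Two ingredients are borrowed. Comparison with a diagonal quadratic form comes from Refs. [2–4, 7]. Testing optimality by changing one coordinate is standard; it appears in Refs. [1, 7] and in the 1-opt test of Park and Boyd [8]. The simplification lies in the use of (2) and the truncated step. No result of these papers is used in the proofs.

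## 2 Necessary global optimality conditions for MINP

For symmetric matrices, $A\leqslant B$ means that $B-A$ is positive semidefinite. The $k$th unit vector is $e_k$. Fix $\bar x\in S$ and put

$$g=\nabla f(\bar x),\qquad L_k=v_k-u_k,\qquad \hat x_k=\begin{cases}-1,&\bar x_k=u_k,\\ 1,&\bar x_k=v_k,\\ \operatorname{sign}g_k,&u_k<\bar x_k<v_k,\end{cases}\qquad c_k=\hat x_kg_k,$$

with $\operatorname{sign}0=0$. In particular, $c_k=|g_k|$ whenever $\bar x_k$ is not at a bound.

Given $Q=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$, the vector $b_{\bar x}=(b_1,\dots,b_n)^T$ and the matrix $\tilde Q=\operatorname{diag}(\tilde\alpha_1,\dots,\tilde\alpha_n)$ of Ref. [7] are defined by

$$\begin{aligned}b_i&=c_i/L_i,&\tilde\alpha_i&=\min\{0,\alpha_i\}&&(i\in M),\\ b_j&=\max\{c_j,\ c_j/L_j\},\quad&\tilde\alpha_j&=\alpha_j&&(j\in N).\end{aligned}$$

We use two facts. The first is Taylor's formula: if $\bar x+t\in\bar S$, then for some $\xi\in\bar S$ on the segment from $\bar x$ to $\bar x+t$,

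$$f(\bar x+t)-f(\bar x)=g^Tt+\tfrac12t^T\nabla^2f(\xi)\,t.\tag{1}$$

For the second, let $R_k$ be the set of *step lengths* of the $k$th variable, that is, the distances between two distinct feasible values of it. Thus $R_k=(0,L_k]$ for $k\in M$ and $R_k=\{1,\dots,L_k\}$ for $k\in N$. Then

$$b_k\leqslant\frac{\tilde\alpha_k}{2}\quad\Longleftrightarrow\quad\frac{c_k}{r}\leqslant\frac{\alpha_k}{2}\ \text{ for all }r\in R_k.\tag{2}$$

Indeed, for $k\in N$ the maximum of the monotone function $c_k/r$ over $R_k$ is $b_k$. For $k\in M$ the right side says that $c_k\leqslant\inf_{0<r\leqslant L_k}\frac12\alpha_kr=\frac12\tilde\alpha_kL_k$, which is the left side.

**Theorem 2.1** (Necessary global optimality condition [7]) Let $Q$ be a diagonal matrix with $\nabla^2f(x)\leqslant Q$ for all $x\in\bar S$. Then every global minimizer $\bar x$ of MINP satisfies

$$[\mathrm{NC}]\qquad\operatorname{diag}(b_{\bar x})\leqslant\tfrac12\tilde Q.$$

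**Proof** Fix $k$ and $r\in R_k$. By (2), we must show that $c_k/r\leqslant\alpha_k/2$.

Take the direction $\sigma=-\hat x_k$, or $\sigma=1$ if $\hat x_k=0$. Then $\sigma g_k=-c_k$, and $\sigma$ points inward if $\bar x_k$ is at a bound. Move $\bar x_k$ a distance $r$ in this direction, stopping early if the bound ahead is reached. The distance $s$ travelled is positive, and it is an integer if $k\in N$. Hence $\bar x+\sigma se_k\in S$, and (1) gives

$$0\leqslant f(\bar x+\sigma se_k)-f(\bar x)\leqslant-c_ks+\tfrac12\alpha_ks^2.$$

Thus $c_k/s\leqslant\alpha_k/2$, which finishes the proof if $s=r$. If $s<r$, the step did not start at a bound, since from there the whole length $L_k\geqslant r$ is available. So $c_k=|g_k|\geqslant0$, and $c_k/r\leqslant c_k/s\leqslant\alpha_k/2$. ∎

***Remark* 1** The proof uses less than the theorem assumes. It is enough that no feasible change of a single coordinate of $\bar x$ lowers $f$, and that, for each $k$, $\partial^2f/\partial x_k^2\leqslant\alpha_k$ on the segment $\bar S\cap(\bar x+\mathbf Re_k)$.

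**Example 2.2** Take the problem

$$\min\ f(x)=-x_1^3+x_1x_2+x_2^2+3x_1-\tfrac32x_2,\qquad x_1\in[0,1],\quad x_2\in\{0,1,2,3\}.$$

On $\bar S$,

$$\nabla^2f(x)=\begin{pmatrix}-6x_1&1\\1&2\end{pmatrix}\leqslant Q:=\operatorname{diag}(1,3).$$

At $\bar x=(0,2)^T$ we find $g=(5,\frac52)^T$ and $b_{\bar x}=(-5,\frac52)^T$. Since $b_2>\frac32$, condition [NC] fails and $\bar x$ is not a global minimizer. The step in the proof, with $k=2$ and $r=1$, leads to $(0,1)^T$ and lowers $f$ from $1$ to $-\frac12$.

Let MIQP denote the case of MINP in which $f(x)=\frac12x^TAx+a^Tx+a_0$, with $A=(a_{kl})$ symmetric. Here $b_{\bar x}$ is formed from $g=a+A\bar x$. The next statement contains Corollary 2.3 of Ref. [7], which is credited there to Ref. [5]. We claim no novelty for the quadratic statements.

**Corollary 2.3** A global minimizer of MIQP satisfies [NC] for every diagonal $Q$ with $\alpha_k\geqslant a_{kk}$ for all $k$. In particular, it does so for every diagonal $Q\geqslant A$.

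**Proof** Apply Remark 1 with $\partial^2f/\partial x_k^2=a_{kk}$. ∎

## 3 Sufficient global optimality conditions for MINP

When $Q$ bounds the Hessian from below, the same inequality certifies optimality.

**Theorem 3.1** (Sufficient global optimality condition [7]) Let $\bar x\in S$, and suppose that some diagonal matrix $Q$ satisfies

$$[\mathrm{SC}]\qquad\nabla^2f(x)\geqslant Q\ \text{ for all }x\in\bar S,\qquad\operatorname{diag}(b_{\bar x})\leqslant\tfrac12\tilde Q.$$

Then $\bar x$ is a global minimizer of MINP.

**Proof** Let $\bar x+t\in S$. For every $k$ we have $g_kt_k\geqslant-c_k|t_k|$, because $t_k=-\hat x_k|t_k|$ if $\bar x_k$ is at a bound and $c_k=|g_k|$ otherwise. By (1),

$$f(\bar x+t)-f(\bar x)\geqslant\sum_{k=1}^n\Big(g_kt_k+\tfrac12\alpha_kt_k^2\Big)\geqslant\sum_{k:\,t_k\neq0}t_k^2\Big(\frac{\alpha_k}{2}-\frac{c_k}{|t_k|}\Big).$$

Each nonzero $|t_k|$ lies in $R_k$, so every term of the last sum is nonnegative by (2). ∎

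***Remark* 2** No search for $Q$ is required. The second half of [SC] says exactly that $b_i\leqslant0$ for $i\in M$ and $Q\geqslant2\operatorname{diag}(b_{\bar x})$. Therefore, if any $Q$ satisfies [SC], so does $Q=2\operatorname{diag}(b_{\bar x})$.

**Example 3.2** At the point $\bar x=(0,1)^T$ reached in Example 2.2, we have $g=(4,\frac12)^T$ and $b_{\bar x}=(-4,\frac12)^T$. The choice $Q=\operatorname{diag}(-8,1)$ gives $\operatorname{diag}(b_{\bar x})=\frac12\tilde Q$ and

$$\nabla^2f(x)-Q=\begin{pmatrix}8-6x_1&1\\1&1\end{pmatrix}\geqslant0\qquad(0\leqslant x_1\leqslant1).$$

By Theorem 3.1, this point is a global minimizer.

Setting $\nabla^2f=A$ in Theorem 3.1 recovers the quadratic result of Refs. [5, 7].

**Corollary 3.3** If $\bar x\in S$ and some diagonal $Q\leqslant A$ satisfies $\operatorname{diag}(b_{\bar x})\leqslant\frac12\tilde Q$, then $\bar x$ is a global minimizer of MIQP.
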